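# Algebraic Riccati equations with uniformly bounded mixed and componentwise condition numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sparsity patterns make the real Riccati equation $Q+A^TX+XA-XGX=0$ well conditioned under entrywise relative perturbations, whatever the values of the entries. Our patterns prescribe off-diagonal zeros in $A$ and in the positive definite weights $G,Q$, and leave each diagonal entry of $A$ either free or nonpositive. The mixed condition number is bounded on such a pattern if and only if the weights are diagonal, the graph of $A$ is a forest, and no two vertices with free diagonal entries are joined by a path $k\leftarrow\cdots\rightarrow l$. If the whole diagonal is nonpositive, the bound is $4n-2$, which is best possible. Otherwise our bound is exponential in $n$. If the whole diagonal is free, the componentwise condition number is bounded if and only if the weights are diagonal and the graph is a disjoint union of inward stars, and it is then at most $33$. For the discrete-time equation we prove a sufficient condition.

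**Keywords:** Algebraic Riccati equation, mixed condition number, componentwise condition number, high relative accuracy, acyclic matrix.

## 1. Introduction

The optimal cost of a linear quadratic regulator is given by the continuous-time algebraic Riccati equation (CARE)

$$Q+A^TX+XA-XGX=0 \tag{1.1}$$

or by the discrete-time algebraic Riccati equation (DARE)

$$Y-A^TY(I+GY)^{-1}A-Q=0. \tag{1.2}$$

Here all matrices are real and $n\times n$, and $G,Q\succeq0$. We assume that $(A,G)$ is stabilizable and $(A,Q)$ is detectable, which is automatic when $G,Q\succ0$. Each equation then has a unique positive semidefinite solution, which is stabilizing and depends smoothly on the data [12]. For the CARE with $G,Q\succ0$,

$$w^TXw=\min\Big\{\int_0^\infty (x^TQx+u^TG^{-1}u)\,dt:\ x'=Ax+u,\ x(0)=w\Big\}. \tag{1.3}$$

Normwise condition numbers were studied by Byers [2], Kenney and Hewer [10] and Sun [15]. Zhou et al. [17] obtained the mixed and componentwise condition numbers in the sense of Gohberg and Koltracht [9]. Diao, Liu and Qiao [7] obtained their counterparts for symmetric perturbations of $G$ and $Q$. To write these down, put

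$$s_{ij}=\sum_d\Big|d\,\frac{\partial X_{ij}}{\partial d}\Big|,$$

where $d$ runs over the entries of $A$ and of the upper triangles of $G$ and $Q$, and let

$$m=\frac{\max_{i,j}s_{ij}}{\max_{i,j}|X_{ij}|},\qquad \mu=\max_{i,j}\frac{s_{ij}}{\sqrt{X_{ii}X_{jj}}},\qquad c=\max_{i,j}\frac{s_{ij}}{|X_{ij}|}.$$

We read $0/0$ as $0$. Then $m$ and $c$ are the structured mixed and componentwise condition numbers, and $m\le\mu\le c$. The number $\mu$ uses the scaling customary for positive definite matrices [6]. The definitions in [7] also require the perturbed weights to be semidefinite. This is automatic for diagonal or definite weights, the only ones considered here.

The formulas in these papers contain the inverse of the closed-loop Lyapunov operator. Recent perturbation bounds such as [14] likewise depend on a stability margin. Yet in Example 1 of [7], a double integrator, the normwise bound reaches $5\times10^{11}$ while the reported values of $m$ and $c$ never exceed $2$. This suggests a question: *for which sparsity patterns are $m$ and $c$ bounded independently of the values of the data?*

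The closest earlier results concern other problems. Demmel and Kahan [5] showed that the entries of a bidiagonal matrix determine its singular values to high relative accuracy. Demmel and Gragg [4] showed that a sparsity pattern has this property exactly when its bipartite graph is acyclic; see also the survey [3]. Xue, Xu and Li [16] proved entrywise relative bounds, with constants depending on the data, for the nonsymmetric M-matrix Riccati equation. Trees also appear in linear quadratic control as a source of sparse feedback laws [1]. We know of no earlier classification of uniformly well-conditioned patterns for (1.1).

In this paper we give such a classification for patterns in which each diagonal entry of $A$ is free or nonpositive. For $c$ we treat the case where all diagonal entries are free. Unlike the answer for singular values, ours depends on the directions of the arcs and on the signs of the diagonal entries. We borrow from [4, 5] the idea of cutting an edge of a tree and rescaling one side. Scalar factors cannot handle the diagonal of $A$, so we rescale by operators acting on the optimal trajectories. For a negative diagonal entry the operator is a stable filter, in the spirit of the frequency-dependent scalings of robust control [8]. For a positive entry we construct a different operator at each vertex.

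The following notation is used.

- We write $a_k=a_{kk}$, $g_k=G_{kk}$ and $q_k=Q_{kk}$, and $e_k$ is the $k$th unit vector.
- The digraph $\Gamma(A)$ has an arc $l\to k$ whenever $k\ne l$ and $a_{kl}\neq0$. A digraph is a *forest* if it has no cycle when directions are ignored. Two opposite arcs count as a cycle.
- Distinct vertices $k,l$ of a forest *face* each other if they are joined by a path $k\leftarrow\cdots\rightarrow l$. The inner arcs may have either direction.
- The bipartite graph $\mathcal B(A)$ has a row vertex $k^-$ and a column vertex $k^+$ for each $k$. Its edges are all $k^-k^+$, together with $k^-l^+$ for each arc $l\to k$. It is a forest exactly when $\Gamma(A)$ is. The *sides* of an edge are the two parts into which its deletion splits its tree.
- $\mathcal E$ is the space of smooth functions on $[0,\infty)$ that decay exponentially together with each derivative. We put $\langle\phi,\psi\rangle=\int_0^\infty\phi\psi\,dt$ and $\mathcal D=-d/dt$. The $L^2$ norm is $\|\phi\|$ and the Laplace transform is $\hat\phi$.

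Section 2 proves the uniform bounds for the mixed condition number. Section 3 contains the two classifications. Examples and concluding remarks follow in Sections 4 and 5.

## 2. Uniform Bounds for the Mixed Condition Number

In this section $G$ and $Q$ are diagonal. To prove an upper bound we may take them positive definite: replace them by $G+\epsilon I$ and $Q+\epsilon I$, and let $\epsilon\to0$ in the inequality $s_{ij}\le K\sqrt{X_{ii}X_{jj}}$.

### 2.1 CARE

Let $F=A-GX$. Differentiating (1.1) gives, to first order,

$$\Delta X=\int_0^\infty e^{tF^T}\big(\Delta Q+X\Delta A+\Delta A^TX-X\Delta GX\big)e^{tF}\,dt. \tag{2.1}$$

Fix $i,j$, put $\rho=\sqrt{X_{ii}X_{jj}}$, and define

$$x=e^{tF}e_j,\quad u=-GXx,\qquad y=e^{tF}e_i,\quad p=Xy,\quad \eta=Qy.$$

By (1.1),

$$x'=Ax+u,\qquad x(0)=e_j,\qquad \mathcal Dp=A^Tp+\eta. \tag{2.2}$$

Since $F^TX+XF=-(Q+XGX)$, the function $y^TXy$ is nonincreasing and

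$$\sum_l\big(q_l\|x_l\|^2+g_l^{-1}\|u_l\|^2\big)=X_{jj},\qquad \sum_l\big(q_l^{-1}\|\eta_l\|^2+g_l\|p_l\|^2\big)=X_{ii}. \tag{2.3}$$

The Cauchy–Schwarz inequality therefore gives

$$\sum_l\big(\|\eta_l\|\|x_l\|+\|p_l\|\|u_l\|\big)\le\rho,\qquad \sup_t|p_j(t)|\le\rho. \tag{2.4}$$

Put $f^{ij}_{kl}=a_{kl}\langle p_k,x_l\rangle$. From (2.1),

$$q_l\frac{\partial X_{ij}}{\partial q_l}=\langle\eta_l,x_l\rangle,\qquad g_l\frac{\partial X_{ij}}{\partial g_l}=\langle p_l,u_l\rangle,\qquad a_{kl}\frac{\partial X_{ij}}{\partial a_{kl}}=f^{ij}_{kl}+f^{ji}_{kl}. \tag{2.5}$$

Thus $G$ and $Q$ together contribute at most $\rho$ to $s_{ij}$. The next identity isolates the remaining terms one at a time.

**Lemma 1.** *Assign a linear operator $S_v$ on $\mathcal E$ to each vertex $v$ of $\mathcal B(A)$, and put*

$$R_l=(\mathcal D-a_l)S_{l^-}-S_{l^+}(\mathcal D-a_l).$$

*Then*

$$\begin{aligned}&\sum_l\langle R_lp_l,x_l\rangle+\sum_{l\to h}a_{hl}\big\langle(S_{l^+}-S_{h^-})p_h,x_l\big\rangle\\&\qquad=(S_{j^-}p_j)(0)+\sum_l\big(\langle S_{l^-}p_l,u_l\rangle-\langle S_{l^+}\eta_l,x_l\rangle\big).\end{aligned} \tag{2.6}$$

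**Proof.** Pair the $l$th equation for $x$ in (2.2) with $S_{l^-}p_l$ and integrate by parts:

$$\langle(\mathcal D-a_l)S_{l^-}p_l,x_l\rangle=(S_{l^-}p_l)(0)\,x_l(0)+\sum_{h\ne l}a_{lh}\langle S_{l^-}p_l,x_h\rangle+\langle S_{l^-}p_l,u_l\rangle.$$

Apply $S_{l^+}$ to the $l$th equation for $p$ and pair it with $x_l$:

$$\langle S_{l^+}(\mathcal D-a_l)p_l,x_l\rangle=\sum_{h\ne l}a_{hl}\langle S_{l^+}p_h,x_l\rangle+\langle S_{l^+}\eta_l,x_l\rangle.$$

Subtract and sum over $l$. $\square$

**Theorem 1.** *Let $G,Q$ be diagonal, let $\Gamma(A)$ be a forest, and let $a_k\le0$ for all $k$. Then the CARE satisfies*

$$m\le\mu\le4n-2.$$

*For every $n$ there are such data with $m=4n-2$.*

**Proof.** We first show that

$$|f^{ij}_{kl}|\le\rho\qquad\text{if }k\neq l,\text{ or if }k=l\text{ and }a_k\le0. \tag{2.7}$$

This step does not use the signs of the other diagonal entries. Assume $a_{kl}\ne0$. Choose a side $U$ of the edge $k^-l^+$ that does not contain $j^-$, and set $S_v=0$ outside $U$.

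If $k\ne l$, take $S_v=I$ on $U$. Every $R_h$ vanishes, and the left side of (2.6) is $\pm f^{ij}_{kl}$.

If $k=l$, take $S_v=T$ on $U$, where

$$(T\phi)(t)=|a_k|\int_0^\infty e^{a_ks}\phi(t+s)\,ds.$$

The operator $T$ is a contraction in $L^2$, commutes with $\mathcal D$, and satisfies $(\mathcal D-a_k)T=|a_k|I$. Hence $R_k=\pm|a_k|I$, while the other $R_h$ and all arc terms vanish. The left side of (2.6) is $\pm f^{ij}_{kk}$.

In both cases $S_{j^-}=0$, so (2.4) proves (2.7).

Now consider the numbers $t_{kl}=f^{ij}_{kl}+f^{ji}_{kl}$. At most $2n-1$ are nonzero, and each has modulus at most $2\rho$. The solution is unchanged when $A,G,Q$ are multiplied by a common positive number. Euler's identity and (2.5) thus give $|\sum t_{kl}|\le\rho$. One of the two signs occurs at most $n-1$ times among the $t_{kl}$, so

$$\sum|t_{kl}|\le 2\cdot2(n-1)\rho+\rho.$$

Adding the contribution of $G$ and $Q$ gives $s_{ij}\le(4n-2)\rho$.

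For equality, let $A$ be upper bidiagonal with negative diagonal and superdiagonal $b_1,\dots,b_{n-1}$. Let $G=0$ and $Q=q_1e_1e_1^T$ with $q_1>0$. Parseval's formula gives

$$X_{nn}=\frac{q_1b_1^2\cdots b_{n-1}^2}{2\pi}\int_{-\infty}^\infty\frac{d\omega}{\prod_l(\omega^2+a_l^2)}.$$

This is homogeneous of degree $-(2n-1)$ in the $a_l$. Therefore $s_{nn}/X_{nn}\ge1+2(n-1)+(2n-1)=4n-2$. For large $b_l$, the entry $X_{nn}$ is the largest one. $\square$

The bound extends to finite perturbations. Suppose $G,Q\succ0$ and each datum is multiplied by a factor in $[e^{-\epsilon},e^\epsilon]$. Integrating along the segment joining the logarithms of the moduli, first for diagonal entries and then for the others, gives

$$|\Delta X_{ij}|\le\big(e^{(4n-2)\epsilon}-1\big)\sqrt{X_{ii}X_{jj}}.$$

We turn to positive diagonal entries. Define the relative gap

$$\gamma=\min\Big\{\frac{|a_k-a_l|}{\max(a_k,a_l)}:\ k,l\text{ face each other},\ a_k>0,\ a_l>0\Big\},$$

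with $\gamma=1$ if there is no such pair.

**Theorem 2.** *Let $G,Q$ be diagonal, let $\Gamma(A)$ be a forest, and let $\gamma>0$. Then the CARE satisfies*

$$m\le\mu\le17n^2(103/\gamma)^n.$$

**Proof.** By (2.7), it remains to bound $f^{ij}_{kk}$ when $a_k>0$. Dividing $A,G,Q$ by $a_k$ changes none of $X$, $f^{ij}_{kk}$ and $\gamma$, so assume $a_k=1$. We construct operators that agree across every arc and satisfy $R_k=I$ and $R_l=0$ for $l\ne k$.

*Choice of a circle.* For any real $d$, the mean of $\log\big(1+\frac{7}{2|r-d|}\big)$ over $0<r<\gamma/2$ is at most

$$\frac4\gamma\int_0^{\gamma/4}\log\frac{15}{4s}\,ds=\log\frac{15e}{\gamma}<\log\frac{41}\gamma.$$

If $|\lambda-1|=r$, then $|\lambda-a_l|\ge\big|r-|a_l-1|\big|$. We can therefore fix $r\in(0,\gamma/2)$ such that

$$\prod_{l=1}^n\Big(1+\frac{7}{2|\lambda-a_l|}\Big)\le(41/\gamma)^n\qquad\text{whenever }|\lambda-1|=r. \tag{2.8}$$

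In particular, no $a_l$ lies on this circle. Write $\operatorname{avg}_\lambda$ for the mean over it.

*The operators.* Let $U$ be the side of $k^-k^+$ containing $k^-$, and set $S_v=0$ outside $U$. For $v\in U$, let $L_v$ consist of those $l$ for which $l^-,l^+\in U$ and $v$ lies on the $l^-$ side of the edge $l^-l^+$. Within $U$ we have:

- $L_{l^+}=L_{h^-}$ for every arc $l\to h$;
- $L_{l^-}$ is the disjoint union of $L_{l^+}$ and $\{l\}$ for $l\ne k$;
- $L_{k^-}$ is the set of vertices facing $k$.

Put $\Psi_v(z)=(z+1)^{-n}\prod_{l\in L_v}(z-a_l)$, and define $\theta_{v,\lambda}\in\mathcal E$ by

$$\hat\theta_{v,\lambda}(z)=\frac{1-\Psi_v(z)/\Psi_v(\lambda)}{z-\lambda}=\frac{N_{v,\lambda}(z)}{(z+1)^n}.$$

Here

$$N_{v,\lambda}(z)=\frac1{z-\lambda}\Big((z+1)^n-(\lambda+1)^n\prod_{l\in L_v}\frac{z-a_l}{\lambda-a_l}\Big)$$

is a polynomial in $z$ of degree less than $n$. For $v\in U$ let

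$$(S_v\phi)(t)=(W\phi)(t)+\operatorname{avg}_\lambda e^{-\lambda t}\langle\theta_{v,\lambda},\phi\rangle,\qquad (W\phi)(t)=-\int_0^te^{-(t-s)}\phi(s)\,ds.$$

All arc terms in (2.6) vanish.

*Computation of $R_l$.* Differentiation and integration by parts give

$$(\mathcal D-1)W=I,\qquad(\mathcal DW-W\mathcal D)\phi=e^{-t}\phi(0)=\operatorname{avg}_\lambda e^{-\lambda t}\phi(0).$$

Let $l\ne k$ with $l^\pm\in U$. Since $\Psi_{l^-}(z)=(z-a_l)\Psi_{l^+}(z)$,

$$(z-a_l)\hat\theta_{l^+,\lambda}=1+(\lambda-a_l)\hat\theta_{l^-,\lambda}.$$

This says that $\theta_{l^+,\lambda}(0)=1$ and $\theta_{l^+,\lambda}'-a_l\theta_{l^+,\lambda}=(\lambda-a_l)\theta_{l^-,\lambda}$. Integrating by parts, we obtain

$$R_l\phi=\operatorname{avg}_\lambda e^{-\lambda t}\Big[\phi(0)+(\lambda-a_l)\langle\theta_{l^-,\lambda},\phi\rangle-\langle\theta_{l^+,\lambda},(\mathcal D-a_l)\phi\rangle\Big]=0.$$

Every $l$ facing $k$ satisfies $|a_l-1|\ge\gamma$. The coefficients of $N_{k^-,\lambda}$ are therefore holomorphic in $|\lambda-1|<\gamma$. Since $S_{k^+}=0$, the mean value property gives

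$$R_k\phi=\phi+\operatorname{avg}_\lambda(\lambda-1)e^{-\lambda t}\langle\theta_{k^-,\lambda},\phi\rangle=\phi.$$

The left side of (2.6) is thus $f^{ij}_{kk}$.

*Estimates.* On $|z|=2$ we have $1/2\le|z-\lambda|\le7/2$. By (2.8),

$$|N_{v,\lambda}(z)|\le2\big(3^n+(5/2)^n(41/\gamma)^n\big)\le K,\qquad K:=4(103/\gamma)^n.$$

By Cauchy's estimate, the coefficient of $z^h$ has modulus at most $2^{-h}K$. For $h<n$, the function

$$\frac{z^h}{(z+1)^n}=\Big(1-\frac1{z+1}\Big)^h\frac1{(z+1)^{n-h}}$$

is the transform of a function whose $L^1$ and $L^2$ norms are at most $2^h$, by Young's inequality. Hence both norms of $\theta_{v,\lambda}$ are at most $nK$. Also $W$ is a contraction in $L^2$, and $\|e^{-\lambda t}\|\le1$. Consequently

$$\|S_v\phi\|\le(1+nK)\|\phi\|,\qquad|(S_v\phi)(0)|\le nK\sup|\phi|.$$

Now (2.4) and (2.6) give $|f^{ij}_{kk}|\le(1+2nK)\rho$. Together with (2.5) and (2.7), this yields

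$$\mu\le1+2(n-1)+2n(1+2nK)\le17n^2(103/\gamma)^n.\qquad\square$$

### 2.2 DARE

Define $s_{ij}$, $m$ and $\mu$ with $Y$ in place of $X$.

**Theorem 3.** *Let $G,Q$ be diagonal, let $\Gamma(A)$ be a forest, and let $|a_k|<1$ for all $k$. Then the DARE satisfies*

$$m\le\mu\le2n-1+2\sum_k\frac{|a_k|}{1-|a_k|}.$$

*For every $n$, equality holds for some $A$ with zero diagonal and suitable weights.*

**Proof.** Put $F=(I+GY)^{-1}A$. Then $Y=F^TYF+Q+F^TYGYF$ and, to first order,

$$\Delta Y=\sum_{t\ge0}(F^T)^t\big(\Delta Q+F^TY\Delta A+\Delta A^TYF-F^TY\Delta GYF\big)F^t.$$

Work with sequences indexed by $t\ge0$, and let $(Z\phi)(t)=\phi(t+1)$. Define

$$x=F^te_j,\quad u=-GYFx,\quad p=YF^te_i,\quad\eta=QF^te_i.$$

Then $Zx=Ax+u$ and $p=A^TZp+\eta$. Relations (2.3)–(2.5) hold with $Y$ for $X$ and $Zp$ for $p$.

Suppose the $S_v$ commute with $Z$, and pair the $l$th state equation with $S_{l^-}Zp_l$. The proof of Lemma 1 gives (2.6) with

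$$R_l=(S_{l^-}-S_{l^+})(I-a_lZ),$$

and with $Zp$ for $p$ in the arc terms and in the terms containing $u$.

Use the cuts from Theorem 1, now with $T=a_kZ(I-a_kZ)^{-1}$. They give $|f^{ij}_{kl}|\le\rho$ for $k\ne l$, and $|f^{ij}_{kk}|\le\rho|a_k|/(1-|a_k|)$. Summation proves the bound.

For equality, use the bidiagonal example of Theorem 1 with zero diagonal and large $b_l$. Its largest entry is $Y_{nn}=q_1b_1^2\cdots b_{n-1}^2$. $\square$

## 3. Patterns with Bounded Mixed and Componentwise Condition Numbers

We return to the CARE. A *pattern* consists of a loopless digraph $\Gamma$ on $\{1,\dots,n\}$, a set $P$ of vertices, and symmetric sets of permitted off-diagonal positions for $G$ and for $Q$. Its class $\mathcal C$ consists of all real triples $(A,G,Q)$ such that:

- $\Gamma(A)\subseteq\Gamma$, and $a_k\le0$ for $k\notin P$;
- $G,Q\succ0$, and their off-diagonal entries vanish outside the permitted positions.

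Thus $P$ lists the diagonal entries of $A$ that are free.

### 3.1 Mixed case

The first lemma turns a bound on $m$ into a comparison between different equations.

**Lemma 2.** *Suppose $m\le K$ on $\mathcal C$. If two triples in $\mathcal C$ differ in a single datum, by a factor $\tau>0$, then their solutions satisfy*

$$|\log\widetilde X_{ii}-\log X_{ii}|\le K|\log\tau|\qquad\text{for all }i.$$

**Proof.** For positive diagonal $\Sigma$, the triple $(\Sigma^{-1}A\Sigma,\Sigma^{-1}G\Sigma^{-1},\Sigma Q\Sigma)$ lies in $\mathcal C$ and has solution $\Sigma X\Sigma$. This scaling preserves $s_{ii}/X_{ii}$. Since $X\succ0$, it can make the $(i,i)$ entry the largest. Hence $s_{ii}\le KX_{ii}$ throughout $\mathcal C$. Integrate along the segment between the two triples, which lies in $\mathcal C$. $\square$

The second lemma is a version of the cheap control theorem of Kwakernaak and Sivan [11]. We include a proof of the form needed here.

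**Lemma 3.** *Let $M(z)$ be the submatrix of $zI-A$ with row set $\alpha$ and column set $\beta$. For $0<\epsilon\le1$, let $X^\epsilon$ solve the CARE with diagonal weights*

$$g_l=\begin{cases}1,&l\in\alpha,\\1/\epsilon,&l\notin\alpha,\end{cases}\qquad q_l=\begin{cases}\epsilon,&l\in\beta,\\1,&l\notin\beta.\end{cases}$$

1. *If the rows of $M(z_0)$ are dependent for some real $z_0>0$, then $X^\epsilon\not\to0$ as $\epsilon\to0$.*
2. *If $M(z)$ has full row rank whenever $\operatorname{Re}z>0$, then $X^\epsilon\to0$.*

**Proof.** For the first part, extend a nonzero real left null vector of $M(z_0)$ by zeros to $w\in\mathbb R^n$. The optimal trajectory starting at $w$ satisfies

$$w^Tw=w^T(z_0I-A)\hat x(z_0)-w^T\hat u(z_0).$$

The right side involves only the $x_l$ with $l\notin\beta$ and the $u_l$ with $l\in\alpha$. These have weight $1$ in (1.3). Hence $w^Tw\le C(w^TX^\epsilon w)^{1/2}$, with $C$ independent of $\epsilon$.

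For the second part, (1.3) shows that $X^\epsilon$ is bounded. Fix $i$ and form $p^\epsilon,\eta^\epsilon$ as in Section 2.1. By (2.2) and (2.3), $p^\epsilon$ is bounded in $H^1(0,\infty)$. Moreover, $\|p_l^\epsilon\|\to0$ for $l\notin\alpha$, and $\|\eta_l^\epsilon\|\to0$ for $l\in\beta$. Every weak limit $p$ therefore vanishes outside $\alpha$ and satisfies $M(\mathcal D)^Tp_\alpha=0$.

By Cramer's rule, every maximal minor of $M$, evaluated at $\mathcal D$, annihilates $p_\alpha$ in the sense of distributions. So does their greatest common divisor, which has no zero with $\operatorname{Re}z>0$. The components of $p$ are thus combinations of functions $t^he^{-zt}$ with $\operatorname{Re}z\le0$. They are square integrable, so $p=0$. Evaluation at $0$ is weakly continuous on $H^1$, and hence $X^\epsilon e_i=p^\epsilon(0)\to0$. $\square$

**Theorem 4.** *The mixed condition number of the CARE is bounded on $\mathcal C$ if and only if*

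- *(a) no off-diagonal position is permitted in $G$ or $Q$;*
- *(b) $\Gamma$ is a forest;*
- *(c) no two vertices of $P$ face each other.*

**Proof.** Under (a)–(c), Theorem 2 applies to every member of $\mathcal C$ with $\gamma=1$.

Conversely, suppose $m$ is bounded. Permitted entries may be set to zero, and a block diagonal equation decouples. We may therefore work on any subgraph.

*Necessity of (a).* Take $n=2$, $A=0$ and $C_\tau=\begin{bmatrix}1&\tau\\\tau&1\end{bmatrix}$, with $1/2\le\tau<1$. If $G=C_\tau$ and $Q=I$, then $X=C_\tau^{-1/2}$, so $X_{11}\to\infty$ as $\tau\to1$. If $Q=C_\tau$ and $G=\operatorname{diag}(1,g)$, then

$$X_{11}=\frac{1+\delta}{\sqrt{1+g+2\delta}},\qquad\delta=\sqrt{g(1-\tau^2)}.$$

This tends to $\sqrt{1-\tau^2}$ as $g\to\infty$, so $X_{11}(\tau)/X_{11}(1/2)$ can be arbitrarily small. Both cases contradict Lemma 2.

For (b) and (c), we exhibit two admissible matrices $A$ that differ in one entry by a positive factor and fall under different parts of Lemma 3, with the same $\alpha,\beta$. Then $\operatorname{tr}X^\epsilon$ tends to zero for exactly one of them, contrary to Lemma 2.

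*Necessity of (b).* Keep only the arcs of one cycle, and put $a_l=-1$ for all $l$. Give one arc the value $\pm\tau$, with $\tau>0$, and the others the value $1$. The graph $\mathcal B(A)$ has exactly one cycle, which contains all these arcs. Let $\alpha$ and $\beta$ index its row and column vertices. The cycle has no chord and has two perfect matchings. For a suitable choice of the sign,

$$\det M(z)=\pm\big((z+1)^{n_1}-\tau(z+1)^{n_2}\big)$$

with integers $n_1,n_2\ge0$. For $\tau=2^{n_1-n_2}$ this vanishes at $z=1$. On the other hand, take $\tau=1/2$ if $n_1\ge n_2$, and $\tau=2$ otherwise. Then there is no zero in $\operatorname{Re}z>0$, because $|z+1|>1$ there.

*Necessity of (c).* Let $k,l\in P$ face each other. Keep only the path between them and give its arcs the value $1$. Put $a_k=1$, $a_l=\tau$, and $a_h=-1$ at its inner vertices. Let $\alpha,\beta$ index the row and column vertices of the path $k^+,k^-,\dots,l^-,l^+$ in $\mathcal B(A)$.

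In this order, $M(z)$ is upper bidiagonal with one more column than rows. Its first diagonal entry is $z-1$ and its last superdiagonal entry is $z-\tau$. The other entries on these two diagonals are $-1$ or $z+1$.

Every maximal minor is divisible by $z-1$ or by $z-\tau$. For $\tau=1$, the rows of $M(1)$ are therefore dependent. In $\operatorname{Re}z>0$, the minor omitting the last column vanishes only at $1$, and the minor omitting the first vanishes only at $\tau$. For $\tau=2$, the row rank is therefore full throughout that half-plane. $\square$

A forest contains a facing pair exactly when some vertex has two outgoing arcs. The two extreme choices of $P$ now read as follows.

**Corollary 1.** *Consider a pattern with diagonal weights.*

1. *If the diagonal of $A$ is required to be nonpositive, then $m\le4n-2$ on $\mathcal C$ when $\Gamma$ is a forest, and $m$ is unbounded otherwise.*
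2. *If the diagonal of $A$ is free, then $m$ is bounded exactly when $\Gamma$ is a forest and each column of $A$ has at most one permitted off-diagonal position.*

In particular, $m$ is bounded for bidiagonal $A$ of a given order with arbitrary real entries and diagonal weights.

### 3.2 Componentwise case

Here we take the whole diagonal of $A$ to be free. An *inward star* consists of a center, any number of leaves (possibly none), and one arc from each leaf to the center.

**Theorem 5.** *Let $P=\{1,\dots,n\}$. The componentwise condition number of the CARE is bounded on $\mathcal C$ if and only if the weights are required to be diagonal and $\Gamma$ is a disjoint union of inward stars. In that case $c\le33$.*

**Proof.** *Necessity.* Since $m\le c$, Theorem 4 shows that the weights are diagonal and that $\Gamma$ is a forest with at most one arc leaving each vertex. It remains to exclude a path $3\to2\to1$. The matrices

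$$A=\begin{bmatrix}0&1&0\\0&1&1\\0&0&0\end{bmatrix},\quad G=\operatorname{diag}(\tfrac12,1,\tfrac12),\quad Q=\operatorname{diag}(9,2,1),\quad X=\begin{bmatrix}4&1&\delta\\1&3&1\\\delta&1&2\end{bmatrix}$$

satisfy (1.1) when $\delta=0$. The three off-diagonal equations of (1.1) are linear in $g_1,g_2,g_3$. At $\delta=0$ their coefficient rows are $(4,3,0)$, $(0,1,0)$ and $(0,3,2)$, which are independent. For small $\delta$ they determine a smooth positive diagonal $G(\delta)$. The diagonal equations then determine a smooth positive diagonal $Q(\delta)$.

Since $X\succ0$, it is the stabilizing solution. Along this curve $dX_{13}/d\delta=1$, so $s_{13}$ is bounded away from zero. Hence $c\ge s_{13}/|\delta|\to\infty$ as $\delta\to0$.

*Sufficiency.* The equation decouples, so consider one star. Label its center $0$, let $k,l$ denote leaves, and put $b_l=a_{0l}$. Define

$$\kappa_l=\sqrt{a_l^2+g_lq_l},\qquad h_l=\frac1{\omega^2+\kappa_l^2},\qquad V=q_0\Big(g_0+\sum_lg_lb_l^2h_l\Big),\qquad E=\omega^2+a_0^2+V,$$

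$$H_l=\frac2\pi\int_0^\infty\frac{\omega^2h_l}{E}\,d\omega,\qquad H_{lk}=\frac2\pi\int_0^\infty\frac{\omega^2h_lh_k}{E}\,d\omega.$$

We claim that

$$\frac{q_0}{X_{00}}=(|a_0|-a_0)+\frac2\pi\int_0^\infty\frac{\omega^2V}{(\omega^2+a_0^2)E}\,d\omega, \tag{3.1}$$

$$X_{l0}=b_lH_lX_{00},\qquad X_{lk}=\delta_{lk}\frac{a_l+\kappa_l}{g_l}+b_lb_k\big(H_lH_kX_{00}+q_0H_{lk}\big), \tag{3.2}$$

where $\delta_{lk}$ is the Kronecker symbol.

Let $x$ be any optimal trajectory and let $p=Xx$. Differentiating $x'=Ax-Gp$ and $p'=-A^Tp-Qx$ gives

$$p_0''=(a_0^2+g_0q_0)p_0-q_0\sum_lb_lx_l,\qquad x_l''=\kappa_l^2x_l+g_lb_lp_0.$$

Write $\tilde\phi(\omega)=\int_0^\infty\phi(t)\sin\omega t\,dt$. The transform of $\phi''$ is $\omega\phi(0)-\omega^2\tilde\phi$, so

$$\tilde x_l=h_l\big(\omega x_l(0)-g_lb_l\tilde p_0\big),\qquad\tilde p_0=\frac\omega E\Big(p_0(0)+q_0\sum_kb_kh_kx_k(0)\Big).$$

For $\sigma>0$, integration by parts and Parseval's formula give

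$$-\phi'(0)-\sigma\phi(0)=\langle\phi''-\sigma^2\phi,e^{-\sigma t}\rangle=\frac2\pi\int_0^\infty\Big(\frac{\omega^2\phi(0)}{\omega^2+\sigma^2}-\omega\tilde\phi\Big)d\omega. \tag{3.3}$$

Take $\phi=x_l$ and $\sigma=\kappa_l$, and use $x_l'=a_lx_l-g_lp_l$. This gives

$$p_l(0)=\frac{a_l+\kappa_l}{g_l}x_l(0)+b_l\Big(H_lp_0(0)+q_0\sum_kb_kH_{lk}x_k(0)\Big).$$

The choices $x(0)=e_0$ and $x(0)=e_k$ prove (3.2). Next take $x(0)=e_0$, $\phi=p_0$ and $\sigma=|a_0|$ in (3.3). Since $-p_0'(0)=a_0X_{00}+q_0$, this proves (3.1) for $a_0\ne0$. The case $a_0=0$ follows by continuity.

These formulas involve no cancellation. Indeed, $|a_0|-a_0$ is $0$ or $2|a_0|$, and $(a_l+\kappa_l)/g_l=q_l/(|a_l|+\kappa_l)$ when $a_l\le0$. The relative condition number $\sum_d|d\,\partial\phi/\partial d|/|\phi|$ is subadditive under products and quotients. For a sum or integral of nonnegative terms, it is at most the supremum over the terms. We obtain the following bounds in turn.

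| Quantity | $h_l,\ (a_l+\kappa_l)/g_l$ | $V,\ E$ | $H_l$ | $H_{lk}$ | $X_{00}$ | $X_{l0}$ | $X_{lk}$ |
|---|---|---|---|---|---|---|---|
| Bound | 2 | 6 | 8 | 10 | 15 | 24 | 33 |

Hence $s_{ij}\le33|X_{ij}|$ for all $i,j$. $\square$

By continuity, the bound $33$ also holds for semidefinite diagonal weights.

## 4. Examples

The values in this section come from exact formulas.

**Example 1.** The first example of [7] has

$$A=\begin{bmatrix}0&\nu\\0&0\end{bmatrix},\qquad G=\operatorname{diag}(0,g),\qquad Q=\operatorname{diag}(q_1,q_2),$$

with $\nu>0$ and $g=q_1=q_2=1$. Its graph is an inward star, so Theorem 5 explains the boundedness observed there. Explicitly,

$$X_{12}=\sqrt{q_1/g},\qquad X_{22}=\sqrt{(q_2+2\nu X_{12})/g},\qquad X_{11}=gX_{12}X_{22}/\nu.$$

Differentiation gives $c=2-\nu/(1+2\nu)$. For $\nu=1,10^6,10^{-6}$ this reproduces the values $1.6667$, $1.5000$ and $2.0000$ reported in [7].

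**Example 2.** Let $A$ be the nilpotent Jordan block of order $n$, with $G=e_ne_n^T$ and $Q=e_1e_1^T$. This chain of integrators is a standard difficult test for Riccati solvers [13]. Theorem 1 gives $m\le4n-2$. The same bound holds after arbitrary nonnegative additions to the diagonals of $G$ and $Q$, and nonpositive additions to the diagonal of $A$.

**Example 3.** For $0<\tau<1$, let

$$A=\begin{bmatrix}-1&0&0\\1&1&0\\1&0&\tau\end{bmatrix}.$$

Vertices $2$ and $3$ face each other, and $\gamma=1-\tau$. For $G=e_1e_1^T$ and $Q=0$, detectability fails, but a stabilizing solution exists. It is

$$X=L^T\begin{bmatrix}\frac12&\frac1{1+\tau}\\[2pt]\frac1{1+\tau}&\frac1{2\tau}\end{bmatrix}^{-1}L,\qquad L=\begin{bmatrix}1&2&0\\1&0&1+\tau\end{bmatrix},$$

so $X_{22}=8(1+\tau)^2/(1-\tau)^2$. Adding $\epsilon I$ to both weights gives $\liminf_{\epsilon\to0}\mu\ge4\tau/(1-\tau^2)$. Thus the bound in Theorem 2 must grow at least like $1/\gamma$. In contrast, $\Gamma(A^T)$ is an inward star. The equation with $A^T$ has $c\le33$ for every $\tau$ and all positive diagonal weights.

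## 5. Concluding Remarks

We have determined the patterns on which the mixed condition number of the real CARE is bounded, when each diagonal entry of $A$ is free or nonpositive. For a wholly free diagonal we have done the same for the componentwise condition number. Both criteria can be read from the pattern without solving any equation.

The constant $4n-2$ is exact, but we do not know whether the exponential bound in Theorem 2 can be replaced by a polynomial one when $\gamma=1$. We have not classified patterns that force diagonal entries of $A$ to vanish, the componentwise case with sign restrictions, or the patterns for the DARE. Our results concern conditioning only, and it remains to find an efficient floating-point algorithm that delivers the accuracy they allow.
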